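\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\usepackage[noadjust]{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\V}{\mathcal{V}}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}

\title{The Worst-Case Threshold for Partial Phase Cohesiveness in Frequency-Dispersed Kuramoto Networks Is Exponentially Small}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For a community of Kuramoto oscillators, the condition of Qin, Kawano, Portoles and Cao for partial phase cohesiveness requires the regional coupling $\kappa$ to exceed twice the external degree $D$. This note shows how far the requirement can be lowered when the natural frequencies are dispersed. We assume that every oscillator has regional edges of total weight at most $\kappa$, to oscillators of nearby frequency, and long-range edges of total weight at most $D$, with at most $\sigma$ of weight per unit of frequency at resolution $\kappa$. Consider a complete community of identical oscillators that starts in a quarter circle and must end within an arc of length $\varphi<\pi/2$. As $\sigma\to0$, the largest ratio $D/\kappa$ that it tolerates in every such network is $\exp(\Theta(\varphi/\sigma))$, and the exponent is $\varphi/(4\sigma)$ up to a factor $1+O(\varphi)$. The sufficient condition holds for every network size and all outside initial phases, and it needs no frequency gap. The lower bound comes from networks that emit recurrent pulses. For $\sigma\le1$ and $D/\kappa>2e^{2/\sigma}$, we also construct networks in which one member of the community has an arbitrarily small prescribed detuning and no solution at all is partially phase cohesive.
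\end{abstract}

\section{Introduction}

A few cortical regions can oscillate together while the rest of the brain stays incoherent. To explain this, Qin, Kawano, Portoles and Cao \cite{qin} studied communities of Kuramoto oscillators. Extending the analysis of complete networks in \cite{db}, they proved that strong regional connections make a chosen subnetwork phase cohesive. Their conditions see the rest of the network only through the weights of the edges that enter the subnetwork. A complete community of $N$ identical oscillators with weights $\kappa/N$ and maximum external degree $D$ needs $\kappa>2D$. This guards against all outside neighbors pulling together indefinitely. In the brain example of \cite{qin}, however, the outside oscillators have dispersed frequencies and drift past each other. It is natural to ask how much regional coupling is needed in such surroundings.

Other results on partial locking in finite networks \cite{desmet,bronski,haryoo} likewise bound the outside oscillators by their total weight. They concern all-to-all coupling and a locked majority. The outside frequencies are used in \cite{favaretto,menara,kato}, where large frequency differences between clusters are shown to favor cluster synchronization or cohesiveness. That mechanism is not available when the outside frequencies fill an interval around those of the subnetwork. Dispersion without a gap is the setting of Landau damping, for which Dietert \cite{dietert} proved a global result. It bounds the time integral of the squared order parameter in the all-to-all mean-field limit. Partial phase cohesiveness, in contrast, asks for a bound at every late time in a finite network, where the outside phases may realign again and again.

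The main contribution of this note is a pair of upper and lower bounds for finite networks with dispersed frequencies. We assume that every oscillator has regional degree at most $\kappa$, that regional edges join oscillators of nearby frequencies, and that the long-range edges of every oscillator have total weight at most $D$ and density at most $\sigma$ along the frequency axis. Definition~\ref{def} makes this precise. For small $\sigma$, the external degree then matters through
\begin{equation}\label{Lambda}
\Lambda:=2\sigma\ln(1+D/\kappa).
\end{equation}
When $\Lambda$ and $\sigma$ are small, the external term $2D$ in the main condition of \cite{qin} can be replaced by $O(\Lambda^2+\sqrt\sigma)\kappa$, at the price of adding about $2\Lambda$ to the level of cohesiveness (Theorem~\ref{th:upper}). Hence $\kappa/D$ may be exponentially small in $1/\sigma$. We know of no earlier criterion that allows this without a frequency gap.

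We then show that the exponential scale is the limit. As $\sigma\to0$, there are networks in the class in which the phase spread keeps exceeding any given level below $\min\{2\Lambda,\pi/2\}$, even if all oscillators start in phase (Theorem~\ref{th:pulse}). For a complete community of identical oscillators, this determines the exponent of the worst-case threshold at level $\varphi$ up to a factor $1+O(\varphi)$ (Corollary~\ref{cor}). If $\sigma\le 1$ and $D/\kappa>2e^{2/\sigma}$, the outside network can even cancel the regional coupling of a slightly detuned oscillator, so that no solution is partially phase cohesive (Theorem~\ref{th:amp}). Unlike the conditions of \cite{qin}, our sufficient condition places assumptions on the whole network, and its absolute constants are not evaluated.

Section~\ref{sec:setup} describes the class of networks. Section~\ref{sec:upper} proves the sufficient condition and Section~\ref{sec:lower} the lower bounds. Section~\ref{sec:ex} applies the results to evenly spaced and to random frequencies.

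\textit{Notations}: We write $\ii=\sqrt{-1}$. The letter $C$ and the symbol $O(\cdot)$ refer to absolute constants, which may change from line to line. For a real vector, $V(y):=\max_iy_i-\min_iy_i$ is the incremental $\infty$-norm. For a vector of phases, $V$ is the length of the shortest arc containing them, which below $\pi/2$ is the same as their largest geodesic distance. Phases are lifted continuously to $\R$ when they are integrated or averaged. For sequences on $\mathbb Z$, $*$ is convolution and $\delta_0$ is its unit.

\section{Problem Setup}\label{sec:setup}

We consider $n$ oscillators governed by
\begin{equation}\label{model}
\dot\theta_j=\omega_j+\sum_{k=1}^n(z_{jk}+a_{jk})\sin(\theta_k-\theta_j),\qquad j=1,\dots,n.
\end{equation}
The \textit{regional} weights $z_{jk}$ and the \textit{long-range} weights $a_{jk}$ are symmetric and nonnegative, and they vanish for $j=k$. A set $\V$ of $m\ge2$ oscillators is the \textit{target}, and $x$ is the vector of its phases. Edges inside $\V$ are regional, edges leaving $\V$ are long-range, and the other edges may be of either kind. This includes the two-level model of \cite{qin}, with communities of any sizes. Following \cite{qin}, a solution is \textit{partially phase cohesive} at level $\varphi<\pi/2$ if $\limsup_{t\to\infty}V(x(t))\le\varphi$.

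\begin{definition}\label{def}
Given $\kappa,\sigma,D>0$, the network is \textit{admissible} if the following hold for every oscillator $j$.
\begin{enumerate}
\item[(i)] $\sum_kz_{jk}\le\kappa$, and $|\omega_j-\omega_k|\le2\kappa$ whenever $z_{jk}>0$ or $j,k\in\V$.
\item[(ii)] $\sum_ka_{jk}\le D$, and $\sum_{k:\,\omega_k\in I}a_{jk}\le\sigma(|I|+\kappa)$ for every interval $I$.
\end{enumerate}
\end{definition}

Condition (ii) is what we mean by dispersion. It allows neighbors in exact resonance, provided that they carry little weight. If a weight $D$ is spread evenly over a frequency band of width $W$, then $\sigma$ is about $D/W$. An admissible network remains admissible when the parameter $D$ is increased.

Let $\Delta:=\max_{i,j\in\V}|\omega_i-\omega_j|$. We measure the internal strength of the target by
\[
\gamma:=\min_{i\ne j\in\V}\Big(2z_{ij}+\sum_{k\in\V\setminus\{i,j\}}\min\{z_{ik},z_{jk}\}\Big).
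\]
A \textit{uniform community} is a complete graph on $N$ nodes with regional weights $\kappa/N$ and one common natural frequency. It has $\gamma=\kappa$ and $\Delta=0$. The next estimate is of a known type \cite{db,luatay,qin}, and we include its short proof.

\begin{proposition}\label{pr:basic}
Let $\dot y_i=\omega_i+\sum_{j\in\V}z_{ij}\sin(y_j-y_i)+u_i(t)$ for $i\in\V$, with continuous inputs $|u_i|\le d$. Suppose that $\Delta+2d<\gamma$, and let $\varphi_s=\arcsin((\Delta+2d)/\gamma)$. If $V(y(0))<\pi-\varphi_s$, then $\limsup_{t\to\infty}V(y(t))\le\varphi_s$.
\end{proposition}
\begin{IEEEproof}
Let $y_i$ be maximal and $y_j$ minimal, with $V=y_i-y_j\le\pi$. For every $k$, the numbers $\sin(y_i-y_k)$ and $\sin(y_k-y_j)$ are nonnegative, and their sum is at least $\sin V$. The upper Dini derivative of $V$ is therefore at most $\Delta+2d-\gamma\sin V$, which is negative on $(\varphi_s,\pi-\varphi_s)$.
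\end{IEEEproof}

\section{Averaged Incremental $\infty$-Norm}\label{sec:upper}

When $D\gg\kappa$, the function $V(x)$ can grow at a rate of order $D$, so it is not a Lyapunov function. We apply $V$ to a moving average of $x$ instead. The difficulty is that the outside oscillators also have degree up to $D$, so they cannot be treated as rotating freely.

We use a rotating frame in which the frequencies of the target lie in $[-\Delta/2,\Delta/2]$. With $\sgn0:=1$, define
\begin{equation}\label{Xi}
r_k:=\frac{\sgn\omega_k}{\max\{\kappa,|\omega_k|\}},\qquad
\Xi:=\max_{i,j\in\V}\sum_k|a_{ik}-a_{jk}|\,|r_k|.
\end{equation}
Thus $\Xi$ discounts each external edge by its detuning and ignores inputs that two oscillators share. We also put
\[
\beta:=\Lambda+\sqrt\sigma,\qquad \varepsilon_0:=\Lambda^2+\sqrt\sigma,\qquad p(\xi):=\frac1{1+\xi^2}.
\]
Throughout this section the network is admissible and $\beta\le1$, so that $\beta^2\le2\varepsilon_0$. A bounded shift of $\xi$ changes $p(\xi)$ and $\max\{1,|\xi|\}$ by bounded factors.

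A change of the time unit leaves $\sigma$, $\Lambda$, $\Xi$, $\gamma/\kappa$ and $\Delta/\kappa$ unchanged. In Propositions~\ref{pr:sums}--\ref{pr:avg} we choose the unit so that
\begin{equation}\label{unit}
\kappa=\sqrt\sigma.
\end{equation}
Every oscillator then has total degree at most $\bar D:=1+D$.

\begin{proposition}\label{pr:sums}
For every $j$ and every $\xi\in\R$,
\begin{align}
\sum_ka_{jk}\,p(\omega_k-\xi)&\le C\sigma,\label{s1}\\
\sum_k\frac{a_{jk}}{\max\{1,|\omega_k-\xi|\}}&\le\Lambda+2\sqrt\sigma,\label{s2}\\
\sum_{k:\,|\omega_k|<1}a_{jk}|r_k|&\le C\sqrt\sigma.\label{s3}
\end{align}
In particular, $\sum_ka_{jk}|r_k|\le\Lambda+C\sqrt\sigma$.
\end{proposition}
\begin{IEEEproof}
Let $F(u)$ be the sum of $a_{jk}$ over $|\omega_k-\xi|\le u$. Then $F(u)\le\min\{D,\sigma(2u+\kappa)\}$. The first sum equals $-\int_0^\infty Fp'\,du\le\sigma(\pi+\kappa)$. The second equals $\int_1^\infty F(u)u^{-2}du$. Splitting this integral at $u=1+D/\kappa$ bounds it by $\Lambda+\sigma\kappa+\kappa$. With $\xi=0$, the third sum is at most $F(1)+\int_\kappa^1F(u)u^{-2}du\le4\sigma+\sigma\ln(1/\sigma)$.
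\end{IEEEproof}

The following proposition is the main step. It expands all relative phases on a short time window, and bounds the coefficients by one sequence that does not depend on the pair of oscillators. This independence lets us sum over the neighbors first, by Proposition~\ref{pr:sums}. The proof uses the classical method of majorants in the algebra of absolutely convergent Fourier series \cite{katznelson}.

\begin{proposition}\label{pr:major}
There is an absolute constant $c_0\in(0,1]$ such that the following holds if $\beta\le c_0$. For every solution of \eqref{model} there are real numbers $\nu_j$ with $|\nu_j-\omega_j|\le1$, a sequence $U\ge0$ on $\mathbb Z$ with $\|U\|_1\le C\beta$, and coefficients with $|c_{jk}(l)|\le U(l)$, such that for all $j,k$ and $t\in[0,2]$,
\begin{equation}\label{expand}
e^{\ii(\theta_k(t)-\theta_j(t))}=e^{\ii(\nu_k-\nu_j)t}\Big(e^{\ii(\theta_k(0)-\theta_j(0))}+\sum_{l\in\mathbb Z}c_{jk}(l)e^{\ii lt}\Big)+O(\sigma/\bar D).
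\end{equation}
\end{proposition}
\begin{IEEEproof}
Write $\hat g(\xi)=\frac1{2\pi}\int_{-\pi}^\pi g(t)e^{-\ii\xi t}dt$. Fix a smooth function $\chi$ with values in $[0,1]$ that is supported in $(-\pi,\pi)$ and equals $1$ on $[0,2]$. Then $|\hat\chi|\le Cp$. For a continuous $g:[-\pi,\pi]\to\R^n$, set
\[
\vartheta_j(t)=\theta_j(0)+\omega_jt+\int_0^tg_j(s)\,ds,\qquad
(\mathcal Pg)_j=\chi\sum_k(z_{jk}+a_{jk})\sin(\vartheta_k-\vartheta_j).
\]
Iterating $\mathcal P$ from $g=0$ is the Picard iteration of a globally Lipschitz equation. The iterates converge uniformly to a fixed point $g^*$, whose $\vartheta$ equals $\theta$ on $[0,2]$.

Let $H=\lceil\bar D^4/\sigma^2\rceil$. Put $M(l)=\max_j|\hat g_j(l)|/|l|$ for $0<|l|\le H$, and $M(l)=0$ otherwise. The sequence $M$ is even because $g$ is real. Let $A(g)=\|M\|_1$, and let $\mathcal K$ be the set of all $g$ such that $A(g)\le1$ and, for every $j$, $|g_j|\le\bar D$ and $|\hat g_j(0)|\le1$. This set contains $0$ and is closed under uniform limits.

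We first expand $\vartheta$ for $g\in\mathcal K$. Termwise integration of the Fourier series of $g_j$ gives, on $[-\pi,\pi]$,
\[
\vartheta_j(t)=\theta_j(0)+\nu_jt+\phi_j(t)+O(\sigma/\bar D),\qquad
\phi_j(t):=\sum_{0<|l|\le H}\hat g_j(l)\frac{e^{\ii lt}-1}{\ii l},
\]
where $\nu_j=\omega_j+\hat g_j(0)$. Indeed, by the Cauchy--Schwarz and Bessel inequalities, the terms with $|l|>H$ contribute at most $2\bar D\sqrt{2/H}\le3\sigma/\bar D$. The Fourier coefficients of $\phi_k-\phi_j$ are dominated by $2M+2A(g)\delta_0$. Those of $e^{\ii(\phi_k-\phi_j)}-1$ are thus dominated by the even sequence
\begin{equation}\label{U}
U=\sum_{s\ge1}\frac{(2M+2A(g)\delta_0)^{*s}}{s!},\qquad\|U\|_1=e^{4A(g)}-1.
\end{equation}
Hence $\vartheta$ satisfies \eqref{expand} on all of $[-\pi,\pi]$ with this $U$.

Next, we show that $\mathcal P$ maps $\mathcal K$ into itself. Let $U'=U+\delta_0$, so that $\|U'\|_1\le e^4$. We have $(\mathcal Pg)_j=\im v_j$ with $v_j=\chi\sum_k(z_{jk}+a_{jk})e^{\ii(\vartheta_k-\vartheta_j)}$. The expansion gives
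\begin{align*}
|\hat v_j(l)|&\le C\sum_{l'}U'(l')\sum_k(z_{jk}+a_{jk})\,p(l-l'-\omega_k+\omega_j)+C\sigma\\
&\le C\kappa\,(U'*p)(l)+C\sigma.
\end{align*}
The second line uses Definition~\ref{def}(i) for the regional edges and \eqref{s1} for the long-range edges. This bound is even in $l$, so it also holds for the Fourier coefficients of $\im v_j$. It does not depend on $j$. Consequently, the mean of each $(\mathcal Pg)_j$ is $O(\sqrt\sigma)$, and
\begin{equation}\label{A}
A(\mathcal Pg)\le C\kappa+C\sigma(1+\ln H)\le C\beta,
\end{equation}
because $\ln H\le\ln2+4\ln(1+D/\kappa)+2\ln(1/\sigma)$. Also $|(\mathcal Pg)_j|\le\bar D$. Thus $\mathcal P\mathcal K\subseteq\mathcal K$ if $c_0$ is small. It follows that $g^*\in\mathcal K$, and \eqref{A} gives $A(g^*)\le C\beta$. Now \eqref{U} yields $\|U\|_1\le C\beta$.
\end{IEEEproof}

Nothing was assumed about the initial phases, so the expansion is available on every time window. Let $b(s)=1-|s-1|$ on $[0,2]$, and define $\bar x(t):=\int_0^2b(s)x(t+s)\,ds$.

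\begin{proposition}\label{pr:avg}
If $\beta\le c_0$, every solution satisfies, for all $i\in\V$ and at all times,
\begin{align}
\dot{\bar x}_i&=\omega_i+\sum_{j\in\V}z_{ij}\sin(\bar x_j-\bar x_i)+O(\varepsilon_0\kappa),\label{slow}\\
\bar x_i-x_i&=\sum_ka_{ik}r_k\cos(\theta_k-x_i)+O(\varepsilon_0).\label{fast}
\end{align}
\end{proposition}
\begin{IEEEproof}
It suffices to consider time $0$. Let $f_i=\sum_ka_{ik}\sin(\theta_k-x_i)$, so that $\dot x_i=f_i+O(\kappa)$. For $w:[0,2]\to[0,1]$, write $\tilde w(\xi)=\int_0^2w(s)e^{\ii\xi s}ds$. Let $\xi_k=\nu_k-\nu_i$, which is within $3$ of $\omega_k$. By \eqref{expand},
\begin{equation}\label{test}
\int_0^2wf_i\,ds=\im\sum_ka_{ik}\Big(e^{\ii(\theta_k(0)-x_i(0))}\tilde w(\xi_k)+\sum_lc_{ik}(l)\tilde w(\xi_k+l)\Big)+O(\sigma).
\end{equation}
We use three choices of $w$. Each time we bound $|c_{ik}(l)|$ by $U(l)$ and sum over $k$ first.

If $w$ is the indicator of $[0,s]$, then $|\tilde w(\xi)|\le2/\max\{1,|\xi|\}$. By \eqref{s2},
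\begin{equation}\label{osc}
x_i(s)-x_i(0)=O(\beta),\qquad s\in[0,2].
\end{equation}

If $w=b$, then $|\tilde w|\le Cp$, and \eqref{s1} gives $\int_0^2bf_i\,ds=O(\sigma)$. By \eqref{unit}, this is $O(\varepsilon_0\kappa)$. Expand $\sin(x_j(s)-x_i(s))$ about $\bar x_j(0)-\bar x_i(0)$. The linear term has zero integral against $b$, and the remainder is $O(\beta^2)$ by \eqref{osc}. Integrating \eqref{model} against $b$ therefore proves \eqref{slow}.

Finally, let $w(s)=\int_s^2b(u)\,du$. Then $\bar x_i(0)-x_i(0)=\int_0^2wf_i\,ds+O(\kappa)$ and $\tilde w(\xi)=(\tilde b(\xi)-1)/(\ii\xi)$. Again $|\tilde w(\xi)|\le2/\max\{1,|\xi|\}$, so the terms of \eqref{test} that contain $c_{ik}$ add up to $O(\beta^2)$. Moreover, $\tilde w(\xi_k)=\ii/\omega_k+O(p(\omega_k))$ if $|\omega_k|\ge1$, and $\tilde w(\xi_k)=O(p(\omega_k))$ otherwise. By \eqref{s1}, we obtain \eqref{fast} with the sum restricted to $|\omega_k|\ge1$. By \eqref{s3}, the other terms may be added.
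\end{IEEEproof}

We can now state the sufficient condition, which holds in any time unit.

\begin{theorem}\label{th:upper}
There are absolute constants $c_0,C_0>0$ with the following property. Let the network be admissible with $\Lambda+\sqrt\sigma\le c_0$, and put $\varepsilon=C_0(\Lambda^2+\sqrt\sigma)$. Suppose that
\begin{equation}\label{cond}
\gamma>\Delta+\varepsilon\kappa,
\end{equation}
and let $\varphi_s=\arcsin((\Delta+\varepsilon\kappa)/\gamma)$. If $V(x(0))<\pi-\varphi_s-2\Lambda-\varepsilon$, then for all initial phases outside the target,
\[
\limsup_{t\to\infty}V(x(t))\le\varphi_s+\min\{2\Lambda,\ \Xi+\Lambda\varphi_s\}+\varepsilon.
\]
\end{theorem}
\begin{IEEEproof}
Lift $x(0)$ to an interval of length $V(x(0))$. By \eqref{fast} and Proposition~\ref{pr:sums}, $|\bar x_i-x_i|\le\Lambda+O(\varepsilon_0)$. For large $C_0$ we thus have $|V(\bar x)-V(x)|\le2\Lambda+\varepsilon$ at all times, and the error in \eqref{slow} is at most $\varepsilon\kappa/2$. Proposition~\ref{pr:basic} applies to $\bar x$ and gives $\limsup V(\bar x)\le\varphi_s$. This proves the bound with $2\Lambda$.

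Replacing $x_i$ by $\bar x_i$ inside the cosines of \eqref{fast} costs $O(\beta^2)$. Subtracting the resulting identities for $i$ and $j$ gives
\[
V(x)\le(1+\Lambda+C\sqrt\sigma)V(\bar x)+\Xi+O(\varepsilon_0),
\]
which proves the other bound.
\end{IEEEproof}

\section{Lower Bounds}\label{sec:lower}

\subsection{Main Results}

We give three lower bounds. The first shows that the term $\Xi$ is reached, at least in a transient, in every network of the class. We decrease $c_0$ and increase $C_0$ if necessary.

\begin{proposition}\label{pr:every}
Every admissible network with $\Lambda+\sqrt\sigma\le c_0$ has a solution with $V(x(0))=0$ and $V(x(t))\ge\Xi-\varepsilon$ for some $t\ge0$.
\end{proposition}
\begin{IEEEproof}
Use the unit \eqref{unit}, and let $i,j$ attain the maximum in \eqref{Xi}. Take $x(0)=0$, and choose the outside phases $\theta_k(0)\in\{0,\pi\}$ so that $(a_{ik}-a_{jk})r_k\cos\theta_k(0)\ge0$. By \eqref{fast}, $\bar x_i(0)-\bar x_j(0)\ge\Xi-\varepsilon$. Hence $x_i(t)-x_j(t)\ge\Xi-\varepsilon$ for some $t\in[0,2]$. By \eqref{osc}, $|x_i(t)-x_j(t)|$ is small and thus equals the geodesic distance.
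\end{IEEEproof}

A transient does not rule out partial phase cohesiveness. The next theorem makes the excursions recur forever, without any special choice of the relative phases of the communities. It is not limited to small $\Lambda$.

\begin{theorem}\label{th:pulse}
Let $0<\varphi<\pi/2$ and $\lambda>\varphi/2$. For all sufficiently small $\sigma$, and all $\kappa,D$ with $\Lambda\ge\lambda$, there is an admissible network of uniform communities of equal size, one of which is the target, with the following property. Every solution in which each community starts within some arc of length $\pi/2$ satisfies $\limsup_{t\to\infty}V(x(t))>\varphi$.
\end{theorem}
\begin{IEEEproof}
By rescaling time and decreasing $\lambda$ and $D$, we may assume that $\kappa=1$ and $\Lambda=\lambda<\pi/4$. Fix $\varphi'\in(\varphi,2\lambda)$ and let $T=1/\sigma$.

We first design a pulse that keeps pulling an oscillator forward as it moves. Let
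\[
\mu(\omega)=-\sigma\sgn(\omega)|\omega|^{2\ii\sigma}e^{-|\omega|/D},\qquad q(t)=\int_\R\mu(\omega)e^{\ii\omega t}d\omega.
\]
For $t\le0$, write $1/D-\ii t=\tau e^{\ii\zeta}$ with $\tau>0$ and $\zeta\in[0,\pi/2)$. Put $X=-2\sigma\ln\tau$, so that $\dot X=2\sigma\tau^{-1}\sin\zeta\ge0$. Euler's integral for the gamma function, applied on each half-line, gives
\begin{equation}\label{pulse}
q=2\ii\sigma\,\Gamma(1+2\ii\sigma)\,\tau^{-1-2\ii\sigma}\sin\big((1+2\ii\sigma)\zeta\big)=\ii\dot Xe^{\ii X}(1+O(\sigma)).
\end{equation}
Consider
\begin{equation}\label{scalar}
\dot y=-\sin y+\im\big(q(t)e^{-\ii y}\big),\qquad t\in[-T,0],\qquad|y(-T)|\le\pi/2.
\end{equation}
On $[-T,-\sqrt\sigma]$ we have $|q|\le3\sigma/|t|\le3\sqrt\sigma$, and so $y(-\sqrt\sigma)=O(\sqrt\sigma)$. Also $X(-\sqrt\sigma)=O(\sqrt\sigma)$. On $[-\sqrt\sigma,0]$, the difference $v=y-X$ satisfies, by \eqref{pulse},
\[
|\dot v|=\big|-\sin y+\dot X(\cos v-1+O(\sigma))\big|\le1+\dot X(|v|+C\sigma).
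\]
The integral of $\dot X$ over this interval is at most $1$, so Gr\"onwall's inequality gives $v(0)=O(\sqrt\sigma)$. Since $X(0)=2\sigma\ln D\to\lambda$, we have $y(0)\to\lambda$ as $\sigma\to0$, uniformly in $y(-T)$. From now on $\sigma$ is small and fixed. By continuous dependence, there is $\delta>0$ such that $y(0)>\varphi'/2$ even if a disturbance bounded by $\delta$ is added to \eqref{scalar}. If $q$ is replaced by its conjugate $\bar q$, symmetry gives $y(0)<-\varphi'/2$.

Next, we build the network. Let $1/h$ be a large integer. Divide $[-1/h,1/h]$ into cells of length $h$, pick a nonzero point $\Omega_k$ in each cell, and write $h\mu(\Omega_k)=a_ke^{\ii\alpha_k}$ with $0<a_k\le\sigma h$. As $h\to0$, the Riemann sum $\sum_ka_ke^{\ii(\alpha_k+\Omega_kt)}$ tends to $q$ uniformly on $[-T,0]$. Form a second family in the same way from $\overline{\mu(-\omega)}$, whose sum tends to $\bar q$. Choose the points of the two families so that together they are rationally independent.

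The target is a uniform community of size $N$ and frequency $0$. For each $k$, add a uniform community of size $N$ and frequency $\Omega_k$. If $k$ is in the first family, join node $1$ of this community to node $1$ of the target with long-range weight $a_k$. For the second family, join the nodes numbered $2$ instead. An interval $I$ meets at most $|I|/h+2$ cells, and each family has total weight at most $2\sigma(D+h)\le D$. The network is therefore admissible.

Finally, take a solution as in the statement and suppose that $\limsup V(x)\le\varphi$. We apply Proposition~\ref{pr:basic} to each outside community with $d=\sigma h$. Its phases are eventually within $h$ of their mean $\psi_k$. We also apply it to nodes $3,\dots,N$ of the target with $d=2/N$. At late times we lift the target to an interval shorter than $\pi/2$, and these nodes are then within $O(1/N)$ of the mean $\psi$ of the target. Regional terms cancel in the means, so $|\dot\psi_k-\Omega_k|\le1/N$ and $|\dot\psi|\le2D/N$. Hence $y=x_1-\psi$ eventually satisfies $|y|\le\pi/2$ and
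\begin{equation}\label{reduced}
\dot y=-\sin y+\im\Big(e^{-\ii y}\sum_ka_ke^{\ii(\psi_k-\psi)}\Big)+O(Dh+D/N),
\end{equation}
where the sum runs over the first family. The same holds for $x_2-\psi$ with the second family.

By Kronecker's theorem \cite{katznelson}, every forward orbit of the linear flow on the torus with frequencies $(\Omega_k)$ is dense. By compactness, there is $T_1$, independent of $N$, such that every orbit comes within $h$ of $(\alpha_k-\Omega_kT)_k$ in all coordinates at some time in $[0,T_1]$. Choose $N\ge(2D+1)(T_1+T)/h$. On any interval of length $T_1+T$, the vector $(\psi_k-\psi)_k$ then stays within $h$ of a linear orbit. Thus there are arbitrarily late times $t_*$ such that, modulo $2\pi$,
\[
|\psi_k(t)-\psi(t)-\alpha_k-\Omega_k(t-t_*)|\le2h\quad\text{for all $k$ and all }t\in[t_*-T,t_*].
\]
If $h$ was chosen small enough, \eqref{reduced} on this interval is a time shift of \eqref{scalar} with a disturbance bounded by $\delta$. The same is true for $x_2-\psi$ with $\bar q$. Therefore $x_1(t_*)-x_2(t_*)>\varphi'$, which is a contradiction.
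\end{IEEEproof}

The excursions just constructed are brief. If the constant in the exponent is larger, a lasting failure is possible. A drifting oscillator of frequency $\omega$ in a weak constant field $q$ rotates unevenly, as in Kuramoto's classical calculation \cite{strogatz}, and the time average of $e^{\ii\theta}$ is about $\ii q/(2\omega)$. A layer of such oscillators with density $\sigma$ multiplies the field by about $\frac{\ii\sigma}2\int d\omega/\omega$. A logarithm of the same kind produces the exponentially small gap in superconductivity \cite{bcs}. Once this gain exceeds one in modulus, a chain of layers can amplify the field of the target and return it with the opposite sign.

\begin{theorem}\label{th:amp}
Let $\sigma\le1$, $D/\kappa>2e^{2/\sigma}$ and $0<\Delta\le\kappa$. There is an admissible network with the following properties. The target is a complete graph on $N$ nodes with weights $\kappa/N$ and frequencies $\omega_1=\Delta$, $\omega_2=\dots=\omega_N=0$. Every solution that has $V(x)\le\pi/2$ at some time satisfies
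\[
\liminf_{t\to\infty}\frac{x_1(t)-x_2(t)}t\ge\frac\Delta2.
\]
In particular, no solution is partially phase cohesive.
\end{theorem}
\begin{IEEEproof}
Let $\kappa=1$ and $G=\frac\sigma2\ln(D/2)>1$. Choose $L\equiv2\pmod4$ with $G^{-L}\le\sigma/2$, and let $\rho_\ell=G^{\ell-L-1}\le1$ for $1\le\ell\le L+1$. For $\ell\le L$, define $s_\ell$ by
\begin{equation}\label{gain}
s_\ell\int_2^D\frac{d\omega}{\omega+\sqrt{\omega^2-\rho_\ell^2}}=G.
\end{equation}
The integral is at least $\frac12\ln(D/2)$, so $s_\ell\le\sigma$.

The outside consists of layers $1,\dots,L$ and has no regional edges. Layer $\ell$ has $n_\ell$ oscillators with frequencies $2+kh_\ell$, $k=1,\dots,n_\ell$, where $h_\ell=(D-2)/n_\ell$. We regard nodes $2,\dots,N$ of the target as layer $0$, and node $1$ as layer $L+1$, with $n_{L+1}=1$. Every node of layer $\ell$ is joined to every node of layer $\ell+1$. The long-range weight is $\rho_1/(N-1)$ for $\ell=0$ and $s_\ell h_\ell$ for $\ell\ge1$. The sizes will be chosen so that $h_\ell n_{\ell+1}\le1/2$ and $d:=(n_1+1)/(N-1)$ is small. Then each node has weight at most $\sigma/2$ to the following layer. Its weight to the preceding layer is at most $\sigma(|I|+1/2)$ in any frequency interval $I$, and at most $D-2$ in total. So the network is admissible.

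Take a solution with $V(x(0))\le\pi/2$, which is no loss of generality, and let $\psi$ be the mean phase of layer $0$. Then $|\dot\psi|\le d$. By Proposition~\ref{pr:basic}, the phases of layer $0$ are eventually within $O(d)$ of $\psi$. Layer $\ell-1$ acts on a node of layer $\ell$ with phase $\theta$ through $\im(q_\ell e^{-\ii\theta})$, where $q_\ell$ is the weighted sum of $e^{\ii\theta_k}$ over layer $\ell-1$. Define
\[
e_\ell(t)=\big|q_\ell(t)-\ii^{\ell-1}\rho_\ell e^{\ii\psi(t)}\big|,\qquad E_\ell=\limsup_{t\to\infty}\frac1t\int_0^te_\ell(s)\,ds.
\]
Then $E_1=O(d)$. We claim that for $1\le\ell\le L$ and every $T\ge1$,
\begin{equation}\label{rec}
E_{\ell+1}\le C\sqrt{\frac{D\ln(2+TD)}T}+C_T\big(E_\ell+d+\sqrt{h_\ell}\,n_{\ell+1}\big),
\end{equation}
where $C_T$ depends only on $T$ and $D$.

To prove this, fix a window $J=[t_0,t_0+T]$, and write $h=h_\ell$ and $q=\ii^{\ell-1}\rho_\ell e^{\ii\psi(t_0)}$. For $k$ in layer $\ell$, let $\vartheta_k$ solve $\dot\vartheta_k=\omega_k+\im(qe^{-\ii\vartheta_k})$ with $\vartheta_k(t_0)=\theta_k(t_0)$. Gr\"onwall's inequality gives, on $J$,
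\begin{equation}\label{gron}
|\theta_k-\vartheta_k|\le e^T\Big(\int_Je_\ell\,dt+T^2d+Thn_{\ell+1}\Big).
\end{equation}
The function $e^{\ii\vartheta_k}$ is periodic with angular frequency $\varpi_k=(\omega_k^2-\rho_\ell^2)^{1/2}$. Over a period, $\im(qe^{-\ii\vartheta_k})$ has mean $\varpi_k-\omega_k$. The real part of $qe^{-\ii\vartheta_k}$ is the derivative of $-\ln\dot\vartheta_k$, so it has mean zero. Therefore
\[
e^{\ii\vartheta_k(t)}=\frac{\ii q}{\omega_k+\varpi_k}+\sum_{l\ne0}c_k(l)e^{\ii l\varpi_kt}.
\]
The second derivative of the left side is at most $(\omega_k+1)(\omega_k+2)\le4\varpi_k^2$ in modulus, so $|c_k(l)|\le4/l^2$.

Multiply by $s_\ell h$ and sum over $k$. The integrand in \eqref{gain} is monotone, so the constant terms give $\ii Gq+O(h)$. On $J$, the number $\ii Gq$ is within $Td$ of $\ii^\ell\rho_{\ell+1}e^{\ii\psi(t)}$. Since $|\varpi_k-\varpi_{k'}|\ge h|k-k'|$, the $l$th harmonic satisfies
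\[
\frac1T\int_J\Big|h\sum_kc_k(l)e^{\ii l\varpi_kt}\Big|^2dt
\le\frac{16h^2}{l^4}\sum_{k,k'}\min\Big\{1,\frac2{Th|k-k'|}\Big\}
\le\frac{CD}{l^4}\Big(h+\frac{\ln(2+TD)}T\Big).
\]
We take square roots and sum over $l\ne0$. We then add the error \eqref{gron}, multiplied by the total weight $s_\ell hn_\ell\le D$. Averaging over consecutive windows proves \eqref{rec}.

We now choose the sizes, starting from the last layer. Put $\epsilon_{L+1}=\Delta/4$. Given $\epsilon_{\ell+1}$ and $n_{\ell+1}$, choose $T$ so that the first term of \eqref{rec} is at most $\epsilon_{\ell+1}/2$. Put $\epsilon_\ell=\epsilon_{\ell+1}/(6C_T)$, and choose $n_\ell$ so that $\sqrt{h_\ell}\,n_{\ell+1}\le\min\{\epsilon_\ell,1/2\}$. Last, choose $N$ so large that $d$ is a sufficiently small absolute multiple of $\min_\ell\epsilon_\ell$. None of these choices depends on the solution. Induction gives $E_\ell\le\epsilon_\ell$ for all $\ell$.

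At late times,
\[
\dot x_1=\Delta+\im\big((e^{\ii\psi}+q_{L+1})e^{-\ii x_1}\big)+O(d).
\]
Since $\ii^L\rho_{L+1}=-1$, the middle term is at most $e_{L+1}$ in modulus. Moreover, $x_2-\psi$ is bounded and $|\dot\psi|\le d$. The lower limit in the statement is thus at least $\Delta-\Delta/4-O(d)\ge\Delta/2$.
\end{IEEEproof}

\subsection{Comparisons}

Let $D_s^{\rm in}$ be the minimum internal degree of the target, $K_m$ its largest internal weight, and $D_m^{\rm ex}$ its maximum external degree. The condition of \cite[Theorem 2]{qin} can be written as
\[
2D_s^{\rm in}-(m-2)K_m>\Delta+2D_m^{\rm ex}.
\]
Its left side is at most $\gamma$, because $\min\{z_{ik},z_{jk}\}\ge z_{ik}+z_{jk}-K_m$. For admissible networks with $\Lambda+\sqrt\sigma\le c_0$, condition \eqref{cond} therefore allows $2D_m^{\rm ex}$ to be replaced by $\varepsilon\kappa$, also for non-complete targets. The estimated region of attraction remains close to a half circle when $\varphi_s$, $\Lambda$ and $\varepsilon$ are small.

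To compare the upper and lower bounds, let $R(\sigma,\varphi)$ be the supremum of the ratios $D/\kappa$ with the following property: in every admissible network whose target is a uniform community, every solution with $V(x(0))\le\pi/2$ is partially phase cohesive at level $\varphi$. The result of \cite{qin} gives $R(\sigma,\varphi)\ge\frac12\sin\varphi$.

\begin{corollary}\label{cor}
There is an absolute constant $C_1$ such that for every $\varphi\in(0,\pi/2)$,
\[
\frac{\varphi}{4(1+C_1\varphi)}\le\liminf_{\sigma\to0}\sigma\ln R(\sigma,\varphi)\le\limsup_{\sigma\to0}\sigma\ln R(\sigma,\varphi)\le\frac\varphi4.
\]
\end{corollary}
\begin{IEEEproof}
For fixed $\Lambda$, \eqref{Lambda} gives $\sigma\ln(D/\kappa)\to\Lambda/2$. The last inequality follows from Theorem~\ref{th:pulse} by letting $\lambda$ decrease to $\varphi/2$. For the first, take $C_1=\max\{C_0,1/c_0\}$ and $\Lambda=\varphi/(2+2C_1\varphi)$. Then $\Lambda<c_0/2$ and $2\Lambda+3C_0\Lambda^2<\varphi$. For small $\sigma$, Theorem~\ref{th:upper} applies with $\gamma=\kappa$, $\Delta=0$ and
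\[
\varphi_s+2\Lambda+\varepsilon\le2\Lambda+3\varepsilon<\varphi.
\]
This bounds the ultimate level by $\varphi$, and it shows that the region of attraction contains all states with $V(x)\le\pi/2$.
\end{IEEEproof}

Thus no criterion based only on $\kappa$, $\sigma$ and $D$ can guarantee level $\varphi$ for such a target with a regional coupling below $D\exp(-(\varphi+o(1))/(4\sigma))$. Theorem~\ref{th:upper} attains this exponent up to the factor $1+C_1\varphi$.

\section{Examples}\label{sec:ex}

The networks of Section~\ref{sec:lower} were designed to fail. The following examples show that the class also contains familiar networks.

\begin{example}
Take uniform communities of equal size with frequencies $k\delta$, $|k|\le P$, where $\delta\le\kappa\le W:=P\delta$. Join node $i$ of each community to node $i$ of every other community with weight $\sigma\delta$. This is a one-to-one wiring as in \cite[Example 1]{qin}, applied to all pairs of communities. The network is admissible with $D=2\sigma W$. If the target is the community $k=0$, then for $\sigma\le1$,
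\[
\Xi=4\sigma\sum_{k=1}^P\frac\delta{\max\{\kappa,k\delta\}}=4\sigma\ln(W/\kappa)+O(\sigma)=2\Lambda+O(\sqrt\sigma).
\]
Let $\Lambda$ and $\sigma$ be small. By Theorem~\ref{th:upper}, each community that starts in a quarter circle is cohesive at level $2\Lambda+O(\varepsilon)$, however small the spacing $\delta$ is. By Proposition~\ref{pr:every}, suitable outside phases drive the target from exact synchrony to a spread of $2\Lambda-O(\varepsilon)$. Averaging \eqref{slow} over a community shows that its long-run frequency is $k\delta+O(\varepsilon\kappa)$. Distant communities therefore drift apart, and the cohesiveness is indeed partial.
\end{example}

\begin{example}
Fix any weights with regional degrees at most $\kappa$ and long-range degrees at most $D$. Partition the nodes into groups, one of which is the target, so that no regional edge joins two groups. Give each group a common frequency, drawn independently from a law with density at most $1/W$. Let $a_{\max}$ bound the long-range weight between any node and any one group. Then the network is admissible with $\sigma=2D/W$, with probability at least
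\[
1-n\lceil2W/\kappa\rceil\exp\big(-\sigma\kappa/(12a_{\max})\big).
\]
To see this, map the frequencies to $[0,1]$ by their distribution function, and cover $[0,1]$ by $\lceil2W/\kappa\rceil$ consecutive cells of length $\kappa/(2W)$. The weight from a given node into a given cell has mean at most $\sigma\kappa/4$. By the Chernoff bound, it exceeds $\sigma\kappa/2$ with probability at most $\exp(-\sigma\kappa/(12a_{\max}))$. The image of an interval $I$ meets at most $2|I|/\kappa+2$ cells, so a union bound proves the claim.

Now let the target be a uniform community and fix $\varphi\in(0,\pi/2)$. By Corollary~\ref{cor}, there is $c_\varphi>0$ such that, for large $W/D$ and on the above event, the coupling $\kappa=De^{-c_\varphi W/D}$ gives level $\varphi$ whenever $V(x(0))\le\pi/2$. For fixed $D$ and $W$, the probability tends to one as $n\to\infty$ if $a_{\max}=o(1/\ln n)$.
\end{example}

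\section{Concluding Remarks}

When the long-range neighbors of every oscillator have dispersed frequencies, partial phase cohesiveness does not need regional connections that dominate the external ones. For a uniform community in an admissible network, the worst-case ratio $\kappa/D$ is exponentially small in $1/\sigma$, and we have found the exponent up to a factor that tends to one with the level $\varphi$. Two constants remain undetermined. One is the exact exponent at a fixed $\varphi$. The other is the exponent at which unbounded phase slipping first becomes possible. The networks in Theorems~\ref{th:pulse} and~\ref{th:amp} are very large, and it would also be useful to know how small they can be made.

\end{document}
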